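# Minimax Rates for the Global Layout of Hyperbolic Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic Gaussian process latent variable models now scale to hundreds of thousands of points and are usually fitted in the hyperbolic plane. We ask whether the data determine the resulting layout. For $N$ latent variables spread at fixed density over a ball in $Q$-dimensional hyperbolic space, observed through $D\gtrsim\log^7N$ output dimensions, we determine the minimax error of recovering all positions up to isometry. It is of order $\log(1+N/\sqrt D)$ for $Q=2$, $\log N/\sqrt D$ for $Q=3$, and $\sqrt{\log N/D}$ for $Q\ge4$. A bounded error therefore requires $D\gtrsim N^2$ in the hyperbolic plane, whereas polylogarithmic $D$ suffices in every higher dimension and in the Euclidean plane. The failure is hidden from distance-based scores, because all pairwise distances can be recovered with vanishing relative error. The result is a statistical counterpart of Mostow rigidity.

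## 1 Introduction

A low-dimensional embedding is commonly read as a map. Its users place two fits side by side, align them, and treat the position of a point as a property of the data. This presupposes that the data determine the positions up to a rigid motion.

The Gaussian process latent variable model (GP-LVM) [12] makes this supposition precise, since the positions are parameters of a likelihood. Watanabe et al. [21] recently scaled its hyperbolic version to $5\times10^5$ points with Random Helgason–Fourier Features (RHFF). Their aim is to preserve global structure, and their main experiments use latent dimension $Q=2$. The observed dimension $D$ is often far below the number of points $N$: their largest atlas has $D=50$ and $N\approx3\times10^5$.

We ask **how many observed dimensions are needed to determine the layout** when the points fill a large hyperbolic ball. Three features make this question delicate. First, the kernel decays exponentially, so the layout must be assembled from local information. Second, a constant fraction of the points lies next to the boundary, so boundary effects never vanish. Third, an angular error is multiplied by $e^R$ at radius $R$, so even second-order errors of an estimator matter.

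The answer depends sharply on the dimension (Proposition 3).

| Latent dimension | Minimax layout error | $D$ for bounded error |
|---|---|---|
| $Q=2$ | $\log(1+N/\sqrt D)$ | order $N^2$, necessary and sufficient |
| $Q=3$ | $\log N/\sqrt D$ | polylogarithmic in $N$ |
| $Q\ge4$ | $\sqrt{\log N/D}$ | polylogarithmic in $N$ |

In the plane, we exhibit a deformation of the whole layout whose information cost does not grow with $N$ (§4). For $Q\ge3$, we prove a discrete Korn inequality that rules out such deformations, and we build a rate-optimal estimator on it (§5). The Euclidean plane has no such failure (Proposition 4).

## 2 Related Work

**Hyperbolic latent variable models.** Hyperbolic GP-LVMs [9, 21] use the kernels developed in [3]. The guarantee in [21] concerns approximation of the kernel, whereas we study estimation of the latents under the exact kernel. The closest statistical result we know is by Li, Xu and Zhu [13], who prove convergence rates for hyperbolic network models when all pairwise distances are bounded by a constant. Hyperbolic MDS [16] recovers a configuration from its exact distance matrix. The dependence on dimension found here appears only when the data are noisy and the radius grows.

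**Localization from local measurements.** Javanmard and Montanari [10] bound the error of Euclidean localization from noisy short distances. For additive relative measurements on lattices, the variance grows linearly, logarithmically, or not at all in dimensions one, two and three [4]. Abbe et al. [1] study the group-valued problem. Our rates for $Q\ge3$ resemble those of a lattice of dimension $Q-1$. For $Q=2$ the analogy would suggest $D\asymp N$, which is too optimistic.

**Rigidity.** Mostow's theorem [15] separates dimension two from higher dimensions through the conformal geometry of the sphere at infinity. Our proof uses the same mechanism in infinitesimal form, through Ahlfors' operator [2]. The planar deformation is classical. It belongs to the Weil–Petersson class [19] and is a boundary mode of two-dimensional gravity [14]. Our contribution is its effect on the likelihood, together with matching bounds in every dimension.

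**Bias reduction.** We use the estimator of Koltchinskii and Li [11], which evaluates a Taylor expansion on independent batches. We construct a holomorphic inverse of the model to which this device applies at order $\log N$.

## 3 Background

### 3.1 Hyperbolic Space

Let $Q\ge2$, $q=Q-1$ and $\Lambda=\mathrm{diag}(-1,1,\dots,1)$. A point of the Lorentz model $\mathcal L^Q$ is $x=(x_t,x_s)=(\cosh r,\ \theta\sinh r)$ with $\theta\in\mathbb S^q$, and $\cosh d(x,x')=-x^\top\Lambda x'$. We write $o$ for the origin and $\mathcal B_R$ for the closed ball of radius $R$ about it. The Lie algebra of infinitesimal isometries is $\mathfrak g$.

The Klein coordinate of $x$ is $p=x_s/x_t$. Along any unit-speed curve,
$$|\dot x_t|\le x_t,\qquad |\dot p|\le 1/x_t. \tag{1}$$
Points at bounded distance from each other satisfy $|\theta-\theta'|=O(e^{-r})$.

### 3.2 Hyperbolic GP-LVM

Given latents $X=(x_1,\dots,x_N)$ with distances $d_{nm}$, the $D$ columns of $Y\in\mathbb R^{N\times D}$ are independent with law
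$$\mathcal N(0,\Sigma),\qquad \Sigma=K(X)+\beta^{-1}I,\qquad K(X)_{nm}=k(d_{nm}).$$
We denote the law of $Y$ by $\mathbb P_X$. This is the model that RHFF-LVM approximates.

The kernel is known, positive definite and *admissible*, meaning that:

- $k(r)=\varphi(\cosh r)$, where $\varphi$ is real-analytic and $\varphi'<0$ on $(1,\infty)$;
- $|k(r)|+|k'(r)|=O(e^{-\gamma r})$ as $r\to\infty$, for some $\gamma>q$.

All heat and Matérn kernels are admissible (Lemma 1).

### 3.3 Regular Configurations

Fix a spacing $\delta>0$. We call $X$ *regular* if its points lie in $\mathcal B_R$, are at least $\delta/2$ apart, and come within $4\delta$ of every point of $\mathcal B_R$. We fix a maximal $\delta$-separated subset $X^*$ of $\mathcal B_{R-\delta}$ and let $N$ be its size. Then $X^*$ is regular and $N\asymp e^{qR}$.

The *layout error* is the pseudometric
$$\mathrm{err}(X,X')=\inf_{g\text{ isometry}}\ \max_n d(x_n,gx_n').$$
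Throughout, $c,C>0$ and all implied constants depend only on $Q,\delta,\beta,k$. The radius $R$ exceeds such a constant.

## 4 A Soft Deformation of the Plane

Let $Q=2$ and regard $\theta$ as an angle, so that the metric is $dr^2+\sinh^2r\,d\theta^2$. An angular displacement $f(\theta)$ stretches circles at rate $f'$. Circumference grows exponentially with the radius, so an inward displacement by $f'$ almost cancels the stretch. Indeed, the Lie derivative of the metric along
$$v=f(\theta)\,\partial_\theta-f'(\theta)\,\partial_r \tag{2}$$
is $-2f''\,dr\,d\theta-2f'e^{-r}\sinh r\,d\theta^2$, which has norm $O(e^{-r})$. The field moves points at speed of order $e^r$, yet its strain is square-integrable over the whole plane.

**Proposition 1.** *Let $Q=2$. For every $0<\tau\le c$ there is a regular $X^\tau$ with*
$$\mathrm{KL}(\mathbb P_{X^\tau}\|\mathbb P_{X^*})\le CD\tau^2,\qquad \mathrm{err}(X^*,X^\tau)\ge\log(1+c\tau N).$$
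*The second inequality persists after deleting any $cN$ indices.*

*Proof.* See §B. ∎

## 5 Estimation of the Layout

### 5.1 Pilot Estimator

Let $\hat\Sigma$ be the uncentered sample covariance of the first $\lfloor D/2\rfloor$ columns. The *pilot* $X^0$ is a regular configuration whose radii and distances satisfy
$$|\hat\Sigma_{nm}-k(d^0_{nm})|<C_0\sqrt{(1+r_n^0+r_m^0)/D}\qquad(n\ne m), \tag{3}$$
where $C_0$ is a large constant. For measurability, we take the first solution in a fixed countable dense set of regular configurations, and $X^*$ if there is none.

**Proposition 2.** *Let $Q\ge2$, let $X$ be regular, and let $D\ge C\log^3N$. With probability at least $0.99$,*
$$|d^0_{nm}-d_{nm}|\le C\sqrt{\log N/D}\;d_{nm}\quad\text{for all }n,m,\qquad \mathrm{err}(X,X^0)\le C\log(1+e^R/\sqrt D).$$

*Proof.* See §C. ∎

The pilot is optimal for $Q=2$. For $Q\ge3$, we remove the factor $e^R$ in two steps.

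### 5.2 Coordinates Around the Pilot

The truth may be far from the pilot in hyperbolic distance, so we use coordinates in which it is still close. For tangent vectors $u=(u_n)$ at a regular configuration $X$, let $a_n$ and $W_n$ be the derivatives of $\log x_t$ and $p$ along $u_n$. Define the configuration $\Phi(u)$ by its spatial components,
$$\Phi(u)_{n,s}=(1+a_n)\,x_{n,t}\,(p_n+W_n). \tag{4}$$
The map $\Phi$ is real-analytic, $\Phi(0)=X$, and its derivative at $0$ is the identity.

Set $\ell=20\delta+1$, and call a pair $\alpha=\{n,m\}$ an *edge* if $d_{nm}\le2\ell$. In §D we construct a holomorphic map $F$ that takes the change in the kernel values on the edges and returns coordinates $u$ of a configuration producing that change.

### 5.3 Bias Correction

Build $\Phi$ and $F$ at $X^0$. Write the Taylor series as $F(s)=\sum_{j\ge1}F_j(s,\dots,s)$, with $F_j$ symmetric and $j$-linear. Let $T=\lceil\log_2N\rceil$. From the unused columns, form disjoint batches of sizes $D_i=\lfloor D/(4i^2)\rfloor$ for $i\le T$. Let $\hat s_i$ list the edge entries of the $i$-th sample covariance minus those of $K(X^0)$. The estimator is
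$$\hat X=\Phi(\hat u),\qquad \hat u=\sum_{j=1}^TF_j(\hat s_1,\dots,\hat s_j). \tag{5}$$
By independence, each term is unbiased for the corresponding Taylor term.

## 6 Minimax Rate of the Layout Error

**Proposition 3.** *Let $D\ge C\log^7N$, and define*
$$\psi_Q=\begin{cases}\log(1+N/\sqrt D),&Q=2,\\ \log N/\sqrt D,&Q=3,\\ \sqrt{\log N/D},&Q\ge4.\end{cases}$$
*Let $\hat X$ be the pilot if $Q=2$ and the estimator (5) otherwise. For every regular $X$,*
$$\mathbb P_X\big(\mathrm{err}(X,\hat X)\le C\psi_Q\big)\ge0.9.$$
*Conversely, for every estimator $\tilde X$ there is a regular $X$ with*
$$\mathbb P_X\big(\mathrm{err}(X,\tilde X)\ge c\psi_Q\big)\ge0.4.$$
*For $Q=2$, the lower bound holds for all $D\ge1$.*

*Proof.* The lower bounds compare information with elastic energy (§B). The upper bound for $Q=2$ is Proposition 2. The upper bounds for $Q\ge3$ are proved in §D. ∎

The same method applies to the flat model against which [21] compares.

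**Proposition 4.** *Replace $\mathcal L^2$ by the Euclidean plane and $k$ by the Gaussian kernel. If $D\ge C\log^7N$, some estimator has layout error at most $C\log N/\sqrt D$ with probability at least $0.9$, for every regular $X$.*

*Proof.* See §E. ∎

**Discussion.** Suppose $Q=2$ and $D\le N^{2-\varepsilon}$ for a fixed $\varepsilon>0$. By Proposition 1, no estimator can reliably avoid misplacing a constant fraction of the points by a constant fraction of the diameter. In the unit disc, the deformation appears as a smooth warp of size $D^{-1/2}$. The warp does not shrink as points are added, while the spacing of the outer points shrinks as $1/N$.

The deformation is harmless for tasks that use only the distances within one fit. By Proposition 2, all of them can be accurate to a factor $1+o(1)$ while the layout error diverges. It matters when coordinates from different fits are aligned, averaged or compared.

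## 7 Conclusion

We determined the minimax layout error of the hyperbolic GP-LVM on growing balls in every latent dimension. The plane needs quadratically many observed dimensions, and all higher dimensions need polylogarithmically many.

**Limitations.** We assume a known exact kernel and latents that fill a ball at fixed density. Kernels that decay too slowly to be admissible are not covered. The pilot is defined by a search, and we claim neither polynomial running time nor optimality of the MAP estimator. The exponent $7$ is not optimized.

## A Preliminaries

### A.1 Admissibility

**Lemma 1.** *The heat and Matérn kernels are admissible.*

*Proof.* Let $H_Q(t,z)$ be the heat kernel as a function of $z=\cosh r$, and let $\rho=q/2$. Millson's identity [8] states that $-\partial_zH_Q=2\pi e^{Qt}H_{Q+2}>0$. Iterating it shows that $H_Q$ is completely monotone in $z$.

The Matérn kernel with smoothness $\nu$ and length scale $\kappa$ is proportional to $\int_0^\infty t^{\nu+Q/2-1}e^{-\mu t}H_Q\,dt$, where $\mu=2\nu/\kappa^2$. It is therefore completely monotone as well. By Bernstein's theorem, both kernels are analytic on $z>1$, with strictly negative derivative.

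The estimate of [5] is
$$H_Q\asymp t^{-Q/2}(1+r)(1+r+t)^{(Q-3)/2}e^{-\rho^2t-\rho r-r^2/(4t)}.$$
Together with Millson's identity, it gives
$$H_Q+|\partial_rH_Q|\le C(1+r+t+t^{-1})^Ce^{-\rho^2t-\rho r-r^2/(4t)}.$$
This settles the heat kernel. For the Matérn kernel, choose $b<1$ with $b\sqrt{\rho^2+\mu}>\rho$. For $r\ge1$,
$$(\rho^2+\mu)t+\frac{r^2}{4t}\ge br\sqrt{\rho^2+\mu}+(1-b)\Big(\mu t+\frac1{4t}\Big).$$
Integrating in $t$ gives a decay rate greater than $2\rho$. ∎

### A.2 Counting and Concentration

Let $X$ be regular. By volume comparison, a ball of radius $t$ contains at most $Ce^{qt}$ latents. Hence the absolute row sums of $K$ are bounded, and $\beta^{-1}I\preceq\Sigma\preceq CI$.

A point has *level* $j$ if $r\in[j,j+1)$. For $s\ge e^{-j}$, volume comparison also shows that at most $C(se^j)^q$ latents of level $j$ have direction within $s$ of a given $\theta$. Summing over dyadic $s$ gives
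$$\sum_{n\text{ of level }j}\Big(\frac{e^{-j}}{e^{-j}+|\theta_n-\theta|}\Big)^b\le\begin{cases}C(1+j),&b=q,\\ C,&b\ge q+1.\end{cases} \tag{6}$$
Each latent lies in boundedly many edges, so (6) also holds for edge midpoints.

Let $\hat\Sigma$ be the sample covariance of $D'$ columns, $M$ a fixed symmetric matrix, and $t\le D'$. The Hanson–Wright inequality [20, Thm. 6.2.1] gives, with probability at least $1-2e^{-t}$,
$$|\mathrm{tr}\,M(\hat\Sigma-\Sigma)|\le C\|M\|_F\sqrt{t/D'}. \tag{7}$$

## B Proof of Proposition 1 and the Lower Bounds

### B.1 Bounding Information by Strain

Let $\Delta=K(X)-K(X^*)$. The symmetrized divergence of one column is $\frac12\mathrm{tr}(\Sigma^{-1}\Delta\Sigma_*^{-1}\Delta)$, so
$$\mathrm{KL}(\mathbb P_X\|\mathbb P_{X^*})\le\tfrac12\beta^2D\|\Delta\|_F^2. \tag{8}$$
For a smooth vector field $v$, let $\sigma_l$ be the supremum of the strain $\|\mathrm{sym}\nabla v\|$ over the points of $\mathcal B_R$ within $2\delta$ of $x_l^*$. These sets cover $\mathcal B_R$. Put $\mathcal E(v)=\sum_l\sigma_l^2$.

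**Lemma 2.** *Let $X^t$ be the image of $X^*$ under the flow of $v$. If $X^t$ is regular for $0\le t\le\tau$, then $\mathrm{KL}(\mathbb P_{X^\tau}\|\mathbb P_{X^*})\le CD\tau^2\mathcal E(v)$.*

*Proof.* By the first variation formula, $|\dot d_{nm}|$ is at most $d_{nm}$ times the largest strain on the geodesic between the two latents. This geodesic lies in $\mathcal B_R$. If it has length in $[j,j+1)$ and passes within $2\delta$ of $x_l^*$, both ends lie within $j+C$ of $x_l^*$. There are at most $Ce^{2qj}$ such pairs. Since $\gamma>q$,
$$\|\dot K\|_F^2\le C\sum_l\sigma_l^2\sum_{j\ge0}(1+j)^2e^{2(q-\gamma)j}\le C\mathcal E(v).$$
Integrate in $t$ and apply (8). ∎

### B.2 Separation by a Cross-Ratio

For four points, define the isometry invariant
$$\mathsf c=\log\frac{\cosh d_{12}\cosh d_{34}}{\cosh d_{14}\cosh d_{23}}=\log\frac{(1-p_1\cdot p_2)(1-p_3\cdot p_4)}{(1-p_1\cdot p_4)(1-p_2\cdot p_3)}.$$
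Let $\bar\theta_j$ be the unit vector at angle $(2j-1)\pi/4$ in the first coordinate plane. The function $\mathsf c$ is smooth near $(\bar\theta_1,\dots,\bar\theta_4)$. At that point, its derivative under rotation of $p_j$ in this plane is $2(-1)^j$.

**Lemma 3.** *Suppose four points of $X$ have radii at least $R-C$ and Klein coordinates sufficiently close to $\bar\theta_1,\dots,\bar\theta_4$. If the corresponding values of $\mathsf c$ in $X$ and $X'$ differ by at least $\tau\in(0,1]$, then $\mathrm{err}(X,X')\ge\log(1+c\tau e^R)$.*

*Proof.* Suppose $gX'$ is within distance $\lambda$ of $X$ at these four indices. By (1), their Klein coordinates differ by at most $Ce^{-R}(e^\lambda-1)$. Either this quantity exceeds a fixed constant, or the Lipschitz bound for $\mathsf c$ applies. In both cases $\tau\le Ce^{-R}(e^\lambda-1)$. ∎

Call a latent of $X^*$ *outer* if its radius is at least $R-2\delta$. Every direction is within $Ce^{-R}$ of the direction of an outer latent. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

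### B.3 The Plane

Let $v$ be $\chi(r)$ times the field (2) with $f=\sin2\theta$. Its strain is $O(e^{-r})$, so
$$\mathcal E(v)\le C\sum_je^je^{-2j}\le C.$$
The flow at time $\tau$ is $e^{C\tau}$-bi-Lipschitz and changes radii by at most $2\tau$. Hence $X^\tau$ is regular for $\tau\le c$, and Lemma 2 gives the divergence bound.

In Klein coordinates, $v$ extends continuously to the unit circle as $\sin2\theta\,\partial_\theta$. At $(\bar\theta_1,\dots,\bar\theta_4)$, the derivative of $\mathsf c$ along the flow is therefore $-8$. Take any four outer latents, one from a small fixed sector about each $\bar\theta_j$. By continuity, their cross-ratio changes by at least $\tau$ for $\tau\le c$, and Lemma 3 applies. Each sector contains a constant fraction of all latents, so such a quadruple survives the deletion of $cN$ indices. This proves Proposition 1.

Now take $\tau=c/\sqrt D$, so that the divergence is at most $0.02$. By Pinsker's inequality, every test between $X^*$ and $X^\tau$ errs with probability at least $0.45$ under one of them. An estimate within half their separation identifies the correct one. Since $\log(1+cx)\ge c\log(1+x)$ for $c\le1$, the lower bound for $Q=2$ follows.

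### B.4 Higher Dimensions

Fix three outer latents near $\bar\theta_2,\bar\theta_3,\bar\theta_4$. Choose at least $ce^R$ outer latents $x_{n_i}^*$ whose directions lie in a small cap about $\bar\theta_1$ and are $3e^{-R/2}$-separated. Put $t=c_1\psi_Q\le\min(1,\delta/4)$ and $\tau=te^{-R}$. Let $\partial_\phi$ generate rotations in the first coordinate plane.

For $Q\ge4$, let $X^{(i)}$ be obtained by rotating only $x_{n_i}^*$ through the angle $\tau$. This point moves by at most $t$, and only one row and column of $K$ change. Thus $\|\Delta\|_F^2\le Ct^2$, and (8) bounds the divergence by $Cc_1^2R$.

For $Q=3$, let $X^{(i)}$ be the image of $X^*$ at time $\tau$ under the flow of
$$v_i=\chi(r)\,\chi\big(-2R^{-1}\log|\theta-\theta_{n_i}|\big)\,\partial_\phi.$$
The angular cutoff equals $1$ within $e^{-R}$ of $\theta_{n_i}$ and vanishes beyond $e^{-R/2}$. The field $\partial_\phi$ has zero strain and length at most $\sinh r$. Hence
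$$\|\mathrm{sym}\nabla v_i\|\le C\,\mathbf 1_{r\le2}+\frac{C}{R\,(e^{-R}+|\theta-\theta_{n_i}|)}.$$
At level $j$, boundedly many latents have direction within $Ce^{-j}$ of $\theta_{n_i}$. Each contributes at most $Ce^{2R}/R^2$ to $\mathcal E(v_i)$. By (6), the others contribute at most $Ce^{2j}(1+j)/R^2$ together. Summing over levels gives $\mathcal E(v_i)\le Ce^{2R}/R$.

In both constructions no point moves by more than $t$, so regularity is preserved. Lemma 2 then bounds the divergence for $Q=3$ by $CDt^2/R\le Cc_1^2R$.

For $i'\ne i$, the latent $n_i$ is rotated by exactly $\tau$ in $X^{(i)}$ and is fixed in $X^{(i')}$. The three reference latents are fixed in both. Lemma 3 gives $\mathrm{err}(X^{(i)},X^{(i')})\ge ct$. Fano's inequality, applied to these $ce^R$ hypotheses with $c_1$ small, completes the lower bounds. ∎

## C Proof of Proposition 2

### C.1 Local Rigidity

Let $X$ be regular. For $z\in\mathcal B_R$, the *patch* of $z$ consists of the latents within $\ell$ of $z$, and its *core* of those within $20\delta$. If $d(z,z')\le1$, the core of $z$ lies in both patches.

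After moving $z$ to $o$, the core vectors span $\mathbb R^{Q+1}$ with smallest singular value at least $c$. To see this, choose a ball of radius $8\delta$ inside $\mathcal B_R$ with center within $8\delta$ of $z$. For any hyperbolic hyperplane, this ball contains a point at distance at least $8\delta$ from it. The core therefore contains a point at distance at least $4\delta$ from it. This property is closed and implies spanning. Cores have bounded size and diameter, so compactness gives the uniform bound.

For another configuration $X'$, let $\epsilon(z)$ be the maximum of $|d'_{nm}-d_{nm}|$ over pairs in the patch of $z$.

**Lemma 4.** *If $\epsilon(z)\le c$, there is an isometry $g_z$ with $d(x_n',g_zx_n)\le C\epsilon(z)$ on the patch. For tangent vectors $u$, there is $A_z\in\mathfrak g$, linear in $u$, with $|u_n-A_zx_n|\le C\max|\dot d_{lm}|$ on the patch. The maximum is over pairs in the patch, and the derivative is along $u$.*

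*Proof.* Apply isometries so that both patches are at bounded distance from $o$. Let $Z,Z'$ have the patch vectors as columns, and let $Z^+$ be a bounded right inverse of $Z$. We have $Z'^\top\Lambda Z'=Z^\top\Lambda Z+O(\epsilon)$. Hence $B=Z'Z^+$ satisfies
$$B^\top\Lambda B=\Lambda+O(\epsilon),\qquad B^\top\Lambda Z'=\Lambda Z+O(\epsilon).$$
The matrix $g=B(\Lambda B^\top\Lambda B)^{-1/2}=B+O(\epsilon)$ is Lorentzian, and $g^{-1}Z'=\Lambda g^\top\Lambda Z'=Z+O(\epsilon)$. In particular, $g$ preserves the upper sheet. The formula for $g$ is smooth in $Z'$, and differentiating at $Z'=Z$ gives the second claim. ∎

### C.2 Chaining Along Geodesics

**Lemma 5.** *Suppose $\epsilon(z)\le\epsilon\le c/R$ on $\mathcal B_R$. After an isometry is applied to $X'$, the following hold.*

*(a) $|d'_{nm}-d_{nm}|\le C\epsilon\,d_{nm}$ for all $n,m$.*

*(b) If also $\epsilon(z)\le\epsilon_0\sqrt{1+r(z)}$, then $d(x_n,x_n')\le CR\epsilon+2\log(1+C\epsilon_0e^R)$ for all $n$.*

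*(c) For each $z$ there is a rotation $U=I+O(R\epsilon)$ about $o$ with $d(x_n',Ux_n)\le CR\epsilon$ on the patch of $z$.*

*Proof.* Join $z,z'\in\mathcal B_R$ by a geodesic of length $t_*$. Let $z_j$ be its points at times $t_j=\min(j,t_*)$, for $0\le j\le\lceil t_*\rceil$. Put $\epsilon_j=\epsilon(z_{j-1})+\epsilon(z_j)$ for $j\ge1$, and $\eta=(1+t_*)\epsilon$.

Use upper half-space coordinates in which the geodesic is $t\mapsto(0,e^{-t})$. We need three families of isometries:

- the dilations $b_t(y)=e^{-t}y$;
- the similarities $S(y)=By+\tau$ preserving the half-space;
- the conjugates $P_\xi$ of horizontal translations by inversion in the unit sphere.

They satisfy
$$b_tSb_{-t}(y)=By+e^{-t}\tau,\qquad b_{-t}P_\xi b_t=P_{e^{-t}\xi},\qquad P_\xi P_{\xi'}=P_{\xi+\xi'}.$$
The Lie algebras of the last two families are complementary in $\mathfrak g$. Thus every isometry near the identity factors smoothly as $SP_\xi$. All matrices are written in a frame at $z$.

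We claim that $g_z^{-1}g_{z_j}=S_jb_{t_j}P_{\xi_j}b_{-t_j}$, where $S_j(y)=B_jy+\tau_j$ and
$$\|B_j-I\|+|\xi_j|\le C\sum_{i\le j}\epsilon_i,\qquad|\tau_j|\le C\sum_{i\le j}e^{-t_i}\epsilon_i. \tag{9}$$
The isometry $g_{z_{j-1}}^{-1}g_{z_j}$ moves the core of $z_j$ by $O(\epsilon_j)$. It therefore equals $b_{t_j}Eb_{-t_j}$ with $E=I+O(\epsilon_j)$. Put $\xi=e^{-(t_j-t_{j-1})}\xi_{j-1}$, so that $|\xi|\le1$ by induction. Factor $P_\xi EP_{-\xi}=S'P_{\xi'}$, with both factors $I+O(\epsilon_j)$. Then
$$g_z^{-1}g_{z_j}b_{t_j}=S_{j-1}b_{t_j}P_\xi E=S_{j-1}(b_{t_j}S'b_{-t_j})\,b_{t_j}P_{\xi'+\xi}.$$
The products of the linear parts stay bounded because $\eta$ is small, and (9) follows.

At the last step, we obtain a similarity $S(y)=By+\tau$ with $S=I+O(\eta)$ and $d(g_z^{-1}g_{z'}z',Sz')=O(\eta)$.

For (a), take $z=x_n$ and $z'=x_m$. Then
$$d'_{nm}=d(S^{-1}z,z')+O(\eta)=d_{nm}+O(\eta),$$
and $\eta\le C\epsilon d_{nm}$ by separation.

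For (b) and (c), normalize $g_o=I$ and start the geodesic at $z=o$. The half-space distance formula gives $d(z',Sz')\le C\eta+2\log(1+|\tau|e^{t_*})$. Under the hypothesis of (b), (9) gives $|\tau|\le C\epsilon_0$. Taking $z'=x_n$ proves (b).

For (c), the Iwasawa decomposition gives $S=Ub_sP_{\xi'}$, where $U$ fixes $o$ and each factor is $I+O(\eta)$. With $\xi$ the final value of $\xi_j$,
$$g_{z'}=U\,b_{t_*}\big(b_sP_{e^{-t_*}\xi'+\xi}\big)b_{-t_*}.$$
The factor following $U$ moves the patch of $z'$ by $O(\eta)$. ∎

### C.3 Synthesis

Apply (7) to each entry of $\hat\Sigma$ with $t=C(1+r_n+r_m)$. Level $j$ has at most $Ce^{qj}$ latents, so the failure probabilities sum to at most $0.01$. Outside this event, the true $X$ satisfies (3), and hence so does the pilot. Therefore
$$|k(d^0_{nm})-k(d_{nm})|\le C\sqrt{(1+r_n+r_m+r_n^0+r_m^0)/D}\le C\sqrt{R/D}. \tag{10}$$
Since $k'<0$, the same bounds hold for $|d_{nm}^0-d_{nm}|$ on the edges of either configuration. Lemma 5(a), with $\epsilon=C\sqrt{R/D}\le c/R$, gives the first claim.

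In any regular configuration, $\max_md_{nm}=r_n+R+O(1)$. The first claim therefore gives $r_n^0=r_n+O(1)$. By (10), Lemma 5(b) now applies with $\epsilon_0=C/\sqrt D$. Its term $CR\epsilon$ is at most $C\min(1,e^R/\sqrt D)$, which gives the second claim. ∎

## D Proof of the Upper Bound for $Q\ge3$

In §§D.1–D.3, $X$ is any regular configuration. We apply the results at the pilot in §D.4.

### D.1 Properties of the Coordinates

For an edge $\alpha=\{n,m\}$ with $n<m$, define the local variables
$$J_\alpha u=\big(a_n,\ a_m,\ W_n,\ x_{n,t}(W_m-W_n)\big),$$
and let $Ju=(J_\alpha u)_\alpha$. By (1), $|J_\alpha u|\le C(|u_n|+|u_m|)$ and $x_{n,t}|p_m-p_n|\le C$.

**Lemma 6.** *(a) If $|a_n|,|a_n'|\le\frac12$, then $d(\Phi(u)_n,\Phi(u')_n)\le4|u_n-u_n'|$.*

*(b) There are functions $f_\alpha$, holomorphic and uniformly bounded on a fixed neighborhood of $0$, with $K(\Phi(u))_\alpha-K(X)_\alpha=f_\alpha(J_\alpha u)$.*

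*(c) Under the hypothesis of Lemma 5, $X'$ is isometric to some $\Phi(u)$ with $\|Ju\|_\infty\le CR\epsilon$.*

*Proof.* (a) Differentiate (4). The variation of $a_n$ is radial and has hyperbolic length at most $2|\dot a_n|$. The variation of $W_n$ has hyperbolic length at most its Euclidean length, which is at most $\frac32x_{n,t}|\dot W_n|$. Now use (1).

(b) Put $h=1/x_{n,t}$, $y=h\Phi(u)_{n,s}$ and $y'=h\Phi(u)_{m,s}$. Lagrange's identity gives
$$\cosh d(\Phi(u)_n,\Phi(u)_m)=\frac{h^2+|y|^2+|y'|^2+|h^{-1}y\wedge y'|^2}{\sqrt{h^2+|y|^2}\sqrt{h^2+|y'|^2}+y\cdot y'}.$$
The vectors $y,y'$ are polynomials in $J_\alpha u$ with bounded coefficients. So is
$$h^{-1}y\wedge y'=(1+a_n)(1+a_m)\,hx_{m,t}\ (p_n+W_n)\wedge\frac{p_m-p_n+W_m-W_n}{h}.$$
At $u=0$, the radicands are $1$ and $(hx_{m,t})^2\asymp1$. The numerator is at least $1$, and the ratio lies in $[\cosh(\delta/2),\cosh2\ell]$, so the denominator is at least $c$. Reading squared norms as sums of squares, the ratio extends holomorphically to a fixed neighborhood. Compose it with $\varphi$.

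(c) Put $\eta=R\epsilon$ and drop the index $n$. The pairs $(a,W)$ that arise from tangent vectors are exactly those with $p\cdot W=a/x_t^2$. Put $y=x_s'/x_t$. By Lemma 5(c) and (1),
$$y=\lambda\big(Up+O(\eta/x_t)\big),\qquad\lambda=1+O(\eta).$$
To solve (4), set $W=y/(1+a)-p$. The constraint becomes $a+a^2/x_t^2=p\cdot(y-p)$, which has a unique small root. Thus $a,W=O(\eta)$. This settles edges at bounded radius.

On the other edges $|p|\ge\frac12$, and we use the rotation $U$ of the midpoint for both ends. We have $p+W=\mu Up+O(\eta/x_t)$ for a scalar $\mu$. The constraint gives $\mu\,p\cdot Up=|p|^2+O(\eta/x_t)$, so
$$W=\frac{|p|^2}{p\cdot Up}\,Up-p+O(\eta/x_t).$$
The explicit function of $p$ is $O(\eta)$-Lipschitz. Hence $x_{n,t}|W_m-W_n|=O(\eta)$. ∎

### D.2 A Discrete Korn Inequality

Let $Lu$ list the derivatives of the edge kernel values along $u$. Then $|(Lu)_\alpha|\asymp|\dot d_\alpha|$. Fix orthonormal bases of the tangent spaces. Put $\Gamma=C\sqrt R$ if $Q=3$ and $\Gamma=C$ if $Q\ge4$.

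**Lemma 7.** *There are a complement $\mathcal U$ of $\{AX:A\in\mathfrak g\}$ and real matrices $\mathsf G,\mathsf H$ such that*
$$u=\mathsf GLu,\qquad Ju=\mathsf HLu\qquad(u\in\mathcal U).$$
*Every row of $\mathsf G$ has Euclidean norm at most $\Gamma$. Every absolute row and column sum of $\mathsf H$ is at most $CR$.*

*Proof.* Fix $u$ and put $s=Lu$. Let $\sigma(z)$ be the sum of $|s_\alpha|$ over edges with both ends within $\ell+1$ of $z$. For $A\in\mathfrak g$, put $\|A\|_z=\|g^{-1}Ag\|_F$, where $go=z$. Lemma 4 and the spanning property of cores give
$$|u_n-A_zx_n|\le C\sigma(z)\text{ on the patch},\qquad\|A_z-A_{z'}\|_z\le C\sigma(z)\text{ if }d(z,z')\le1. \tag{11}$$

*Step 1: shadows.* Each $A\in\mathfrak g$ induces a conformal vector field $V_A$ on $\mathbb S^q$. For $z$ with radius $r$ and direction $\theta_z$, put
$$h_z=e^{-r},\qquad \Theta_z=\{\theta:\theta\cdot\theta_z\ge\tanh r\}.$$
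The *shadow* $\Theta_z$ is a cap of radius $\asymp h_z$. It is the image of a hemisphere under the boost from $o$ to $z$, whose conformal factor on that hemisphere lies in $[h_z,2h_z]$. A field $V_A$ that vanishes on a hemisphere has $A=0$. Equivalence of norms on $\mathfrak g$ therefore gives
$$\sup_{\Theta_z}|V_A|\asymp\operatorname{avg}_{\Theta_z}|V_A|\asymp h_z\|A\|_z. \tag{12}$$
Let $z(t,\theta)$ be the point with polar coordinates $(t,\theta)$. For $\theta\in\Theta_z$, the cosine rule gives $\cosh d(z,z(r,\theta))\le\frac32$, so this distance is less than $1$.

*Step 2: gluing on the sphere.* Choose a smooth partition of unity $\chi_i$ subordinate to shadows of points $z_i$ of radius $R$, with $\sum_i|\nabla\chi_i|\le Ce^R$. Define $V=\sum_i\chi_iV_{A_{z_i}}$. Ahlfors' operator
$$\mathcal KV=\mathrm{sym}\nabla V-q^{-1}(\mathrm{div}\,V)I$$
annihilates every $V_A$. Given $\theta$, put $z=z(R,\theta)$ and write $V-V_{A_z}=\sum_i\chi_iV_{A_{z_i}-A_z}$. By (11) and (12),
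$$|V(\theta)-V_{A_z}(\theta)|\le Ce^{-R}\sigma(z),\qquad|\mathcal KV(\theta)|\le C\sigma(z). \tag{13}$$

Here we use $q\ge2$. On the circle, $\mathcal K$ is zero. For $q\ge2$, its symbol is injective and its kernel is exactly $\{V_A:A\in\mathfrak g\}$. The generalized inverse of the elliptic operator $\mathcal K^*\mathcal K$ is pseudodifferential of order $-2$ [17], so $\mathcal G=(\mathcal K^*\mathcal K)^+\mathcal K^*$ has order $-1$. Thus
$$\tilde V:=V-V_{A_*}=\mathcal G\mathcal KV$$
for some $A_*\in\mathfrak g$ that is linear in $u$. The kernel estimates for operators of order $-1$ [18, Ch. VI, §4] read
$$|\mathcal G(\theta,\theta')|\le C|\theta-\theta'|^{1-q},\qquad|\nabla_\theta\mathcal G(\theta,\theta')|\le C|\theta-\theta'|^{-q}. \tag{14}$$

*Step 3: averaging over a shadow.* Fix $z$ and write $h=h_z$. For an edge $\alpha$, let $h_\alpha,\theta_\alpha$ refer to its midpoint, and put
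$$\omega_\alpha=\frac{h_\alpha}{h+h_\alpha+|\theta_z-\theta_\alpha|}.$$
Let $\sum'$ range over edges with $h_\alpha\le e^{\ell+1}h$. Let $\sum^\partial$ range over the smaller set with $h_\alpha\le e^{\ell+1-R}$. All averages are over $\Theta_z$, and $\operatorname{osc}V$ is the double average of $|V(\theta)-V(\theta')|$, with vectors regarded in $\mathbb R^Q$.

For $\theta\in\Theta_z$, consider the chain $z,\ z(r,\theta),\ z(r+1,\theta),\dots,z(R,\theta)$. Its steps have length at most $1$, and $\theta$ lies in the shadow of every member. By (11)–(13),
$$|V_{A_z}(\theta)-V(\theta)|\le C\sum_te^{-t}\sigma(z(t,\theta)),$$
where $t$ runs over the radii in the chain. An edge contributes only if $|t+\log h_\alpha|\le\ell+1$ and $|\theta-\theta_\alpha|\le Ch_\alpha$. In that case $\omega_\alpha\asymp h_\alpha/h$. Hence
$$\operatorname{avg}|V_{A_z}-V|\le C\sum\nolimits'h_\alpha\omega_\alpha^q|s_\alpha|. \tag{15}$$

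By (14), $|\mathcal G(\cdot,\theta')|$ has average at most $C(h+|\theta'-\theta_z|)^{1-q}$, and $\mathcal G(\cdot,\theta')$ has oscillation at most $Ch(h+|\theta'-\theta_z|)^{-q}$. For the latter, use the first bound in (14) when $|\theta'-\theta_z|\le Ch$ and the second otherwise. Integrating against (13) gives
$$\operatorname{avg}|\tilde V|\le C\sum\nolimits^\partial h_\alpha\omega_\alpha^{q-1}|s_\alpha|,\qquad\operatorname{osc}\tilde V\le Ch\sum\nolimits^\partial\omega_\alpha^q|s_\alpha|. \tag{16}$$

*Step 4: pointwise bounds.* Put $A=A_z-A_*$, so that $V_A=(V_{A_z}-V)+\tilde V$. The edges in $\sigma(z)$ have $h_\alpha\asymp h$ and $\omega_\alpha\asymp1$. Taking $z=x_n$ in (11), (12), (15) and (16), we obtain
$$|u_n-A_*x_n|\le C\sum\nolimits'\frac{h_\alpha}h\,\omega_\alpha^{q-1}|s_\alpha|. \tag{17}$$

Next let $z$ be the midpoint of an edge $\alpha'$, and put $E=\operatorname{avg}|V_A|+h^{-1}\operatorname{osc}V_A$. By averaging, some $\theta'\in\Theta_z$ satisfies
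$$|V_A(\theta')|+h^{-1}\operatorname{avg}|V_A-V_A(\theta')|\le E.$$
The infinitesimal rotation $\Omega=V_A(\theta')\theta'^\top-\theta'V_A(\theta')^\top$ has norm $O(E)$ and agrees with $V_A$ at $\theta'$. Thus $\operatorname{avg}|V_{A-\Omega}|\le ChE$, and (12) gives $\|A-\Omega\|_z\le CE$.

For the motion $\Omega X$ we have $a=0$ and $W=\Omega p$, so $|J_{\alpha'}(\Omega X)|\le CE$. It follows that $|J_{\alpha'}(AX)|\le CE$. Using (11), (15), (16) and $h_\alpha\le4\omega_\alpha$, we conclude that
$$|J_{\alpha'}(u-A_*X)|\le C\sum\nolimits'\frac{h_\alpha}h\,\omega_\alpha^q|s_\alpha|+C\sum\nolimits^\partial\omega_\alpha^q|s_\alpha|. \tag{18}$$

*Step 5: the matrices.* If $u=AX$, then $s=0$, and (17) gives $A_*=A$. Hence $\mathcal U=\{u:A_*=0\}$ is a complement. On $\mathcal U$, (17) and (18) bound each coordinate of $u$ and $Ju$ by a weighted $\ell^1$ seminorm of $Lu$. By Hahn–Banach, each coordinate is a linear form in $Lu$ whose coefficients are bounded by those weights. These forms are the rows of $\mathsf G$ and $\mathsf H$.

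For a row of $\mathsf G$ at radius $r$, apply (6) with $b=2q-2$. This exponent equals $q$ when $Q=3$ and is at least $q+1$ when $Q\ge4$. The squared norm of the row is at most $C\sum_{j\ge r-C}e^{-2(j-r)}$, multiplied by $R$ when $Q=3$.

For a row of $\mathsf H$, (6) bounds $\sum\omega_\alpha^q$ by $CR$ on each level. The first sum in (18) has geometric weights across levels, and the second involves boundedly many levels.

For a column $\alpha$ of $\mathsf H$, the entry at midpoint $z$ is at most
$$C\Big(\frac{h_\alpha}{h_z}\Big)^q\Big(\frac{h_z}{h_z+|\theta_z-\theta_\alpha|}\Big)^q,$$
and it vanishes unless $h_z\ge ch_\alpha$. Applying (6) on each level and summing the geometric series gives $CR$. ∎

### D.3 A Holomorphic Inverse

Let $f=(f_\alpha)$ act edge by edge, and let $\mathcal R$ be $f$ minus its linear part. Then $f(Ju)=Lu+\mathcal R(Ju)$. By Lemma 6(b), $|\mathcal R_\alpha(w)|\le C|w|^2$ and $|\mathcal R_\alpha'(w)|\le C|w|$ near $0$. Put $\varrho=c/R^2$.

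**Lemma 8.** *There is a holomorphic map $F$ on the complex polydisc $\|s\|_\infty<\varrho$, real for real $s$ and with $F(0)=0$, such that:*

*(a) the gradient of each coordinate of $F$ has Euclidean norm at most $2\Gamma$;*

*(b) if $u$ is real, $\|Ju\|_\infty<c\varrho$ and $s=f(Ju)$, then $\Phi(F(s))$ is isometric to $\Phi(u)$, and $\|JF(s)\|_\infty\le\frac14$.*

*Proof.* By Schur's test, $\mathsf H$ has norm at most $CR$ on both $\ell^\infty$ and $\ell^2$. Consider the map
$$y\mapsto s-\mathcal R(\mathsf Hy)\qquad\text{on }\|y\|_\infty\le2\varrho.$$
It preserves this set because $CR^2\varrho^2\le\varrho$. Since $\mathcal R'$ is block diagonal, the derivative of the map has norm at most $CR^2\varrho\le\frac12$ on both $\ell^\infty$ and $\ell^2$. It therefore has a unique fixed point $y(s)$. The fixed point is holomorphic in $s$, and its derivative $(I+\mathcal R'\mathsf H)^{-1}$ has $\ell^2$ norm at most $2$. Setting $F(s)=\mathsf Gy(s)$ proves (a).

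For (b), first suppose $u$ is near $0$. By Lemma 7 and the inverse function theorem, $\Phi(u)=\exp(A)\Phi(u')$ for small $A\in\mathfrak g$ and $u'\in\mathcal U$. Then
$$s=f(Ju')=Lu'+\mathcal R(\mathsf HLu'),$$
so $y(s)=Lu'$ and $F(s)=u'$. Consequently, $\Phi(F(s))$ and $\Phi(u)$ have the same Lorentz Gram matrix, and $JF(s)=\mathsf Hy(s)$.

Both identities are real-analytic in $u$, so they extend to the convex set $\|Ju\|_\infty<c\varrho$. Configurations with equal Lorentz Gram matrices are isometric, and $\|\mathsf Hy\|_\infty\le CR\varrho\le\frac14$. ∎

### D.4 Synthesis

Let $X$ now denote the truth, and condition on a pilot satisfying (10). Build $\Phi$ and $F$ at $X^0$. By Lemma 6(c), $X$ is isometric to some $\Phi(u)$ with
$$\|Ju\|_\infty\le CR^{3/2}/\sqrt D<c\varrho,$$
where we used $D\ge CR^7$. Let $s$ list the edge entries of $K(X)-K(X^0)$. By Lemma 8(b), $X$ is isometric to $\Phi(F(s))$.

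Each $\hat s_i$ has mean $s$, and $D_i\ge cD/R^2$. By (7) and (10), with probability at least $0.99$, the vectors $s,\hat s_1,\dots,\hat s_T$ all have sup norm at most $CR^{3/2}/\sqrt D\le\varrho/(2e)$.

Fix a coordinate $\phi$ of $F$, with Taylor forms $\phi_j$. The homogeneous part of $\nabla\phi(s)$ of degree $j-1$ is $j\phi_j(s,\dots,s,\cdot)$. Polarization of a homogeneous polynomial of degree $n$ costs a factor of at most $n^n/n!\le e^n$. Cauchy's estimate and Lemma 8(a) therefore give
$$\|\phi_j(s_1,\dots,s_{j-1},\cdot)\|_2\le2\Gamma\prod_{i<j}\frac{e\|s_i\|_\infty}{\varrho}. \tag{19}$$
Let $\hat\phi$ be the corresponding coordinate of $\hat u$. Replacing one argument at a time, we find
$$\hat\phi-\sum_{j\le T}\phi_j(s,\dots,s)=\sum_{i\le T}\langle\zeta_i,\hat s_i-s\rangle,\qquad\zeta_i=\sum_{j=i}^T\phi_j(\hat s_1,\dots,\hat s_{i-1},\cdot,s,\dots,s).$$
The vector $\zeta_i$ depends only on earlier batches. On the event above, (19) gives $\|\zeta_i\|_2\le8\Gamma2^{-i}$. Apply (7) conditionally with $t=CR$, and take a union bound over all $i$ and all $NQ$ coordinates. Except with a further probability $0.01$, the sum has absolute value at most
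$$C\Gamma\sum_i2^{-i}\sqrt{R/D_i}\le C\Gamma\sqrt{R/D}.$$
By (19), the Taylor remainder is at most $C\Gamma2^{-T}\|s\|_2$. This is also at most $C\Gamma\sqrt{R/D}$, because there are $O(N)$ edges and $2^T\ge N$.

Hence $\max_n|\hat u_n-F(s)_n|\le C\Gamma\sqrt{R/D}\le\frac14$. Lemma 6(a) now gives
$$\mathrm{err}(X,\hat X)\le C\Gamma\sqrt{R/D}\le C\psi_Q.\qquad∎$$

## E Proof of Proposition 4

Here $N\asymp R^2$. Use the tolerance $C_0\sqrt{\log N/D}$ in (3), and set $\Phi(u)=X+u$ and $J_\alpha u=u_n-u_m$. Lemma 4 holds with the same proof, taking $\Lambda=I$ and centering each patch at one of its points. The analogues of Lemma 6(a) and (b) are immediate. It remains to replace Lemmas 6(c) and 7. Let $\chi_i$ be a smooth partition of unity on the disc, subordinate to unit discs about points $z_i\in\mathcal B_R$, with $\sum_i|\nabla\chi_i|\le C$.

*Coordinates.* Suppose $\epsilon(z)\le\epsilon\le c$ everywhere, and put $g=\sum_i\chi_ig_{z_i}$. Then $\nabla g(z)$ is within $C\epsilon$ of the linear part of $g_z$. These linear parts have a common orientation, which we may take to be positive.

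The rigidity theorem [7, Thm. 3.1] states that, on any disc, the $L^2$ distance of $\nabla g$ from a single rotation is at most $C$ times its $L^2$ distance from $SO(2)$. The constant is independent of the disc. Join a unit disc containing $z$ to $\mathcal B_R$ by $O(\log R)$ nested discs whose radii at most double. The rotations of consecutive discs differ by $O(\epsilon)$. After rotating $X'$, all linear parts are therefore $I+O(\epsilon\log N)$, and $\|J(X'-X)\|_\infty\le C\epsilon\log N$.

*Korn inequality.* Put $V=\sum_i\chi_iA_{z_i}$. As in (13),
$$|V(z)-A_z(z)|+|\mathrm{sym}\nabla V(z)|\le C\sigma(z).$$
By [6, Prop. 3.3], there is an infinitesimal rigid motion $A_*$, linear in $V$, such that
$$V(z)-A_*(z)=\int_{\mathcal B_R}\mathcal G(z,z')\,\mathrm{sym}\nabla V(z')\,dz',$$
where $|\mathcal G|\le C|z-z'|^{-1}$ and $|\nabla_z\mathcal G|\le C|z-z'|^{-2}$, uniformly in $R$.

Consider the part of $\mathcal B_R$ within distance $1$ of $z$. The value of $A_z-A_*$ at $z$ is controlled by its average modulus on this set, and its rotational part by its oscillation there. Writing $z_\alpha$ for edge midpoints, we obtain
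$$|u_n-A_*x_n|\le C\sum_\alpha\frac{|s_\alpha|}{1+|x_n-z_\alpha|},\qquad|J_{\alpha'}(u-A_*X)|\le C\sum_\alpha\frac{|s_\alpha|}{(1+|z_{\alpha'}-z_\alpha|)^2}.$$
Since $\sum_\alpha(1+|z-z_\alpha|)^{-2}\le C\log N$, Hahn–Banach gives Lemma 7 with $\Gamma=C\sqrt{\log N}$ and with $\log N$ in place of $R$. Sections D.3 and D.4 then apply with the same replacement and give the error $C\log N/\sqrt D$. ∎
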